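# The Limits of Run Time Management in Noncooperative Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A manager that routes part of the traffic in a network can influence how selfish users route the rest. Korilis, Lazar and Orda showed that, on parallel M/M/1 links, any positive share of the traffic lets the manager drive a single selfish user to the global optimum. We determine how much of this power remains in general topologies with one source and one destination. The manager controls a fraction $\alpha\in(0,1)$ of the flow, and the remainder belongs to $I$ users with equal, splittable demands.

For smooth convex delays, the worst-case ratio between the best cost that the manager can induce and the global optimum is exactly $I+\alpha$. In particular, no strategy improves on the bound $1+\alpha$ that Harks obtained for one user. Approximating the manager's best cost within any smaller factor is NP-hard. Among acyclic topologies, the series-parallel ones are exactly those in which a single user can always be driven to the optimum.

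For M/M/1 delays and fixed $\alpha$, the worst-case ratio is of order $\sqrt I$. With a single user it is below $4/3$, equals $1+\alpha^2/4+O(\alpha^3)$ for small $\alpha$, and is at least $1.1-o(1)$ as $\alpha\to1$.

## 1. Introduction

Users that route their traffic selfishly usually bring a network to an inefficient operating point. Korilis, Lazar and Orda [KOR94, KOR97] proposed a remedy that requires neither prices nor new capacity. A manager commits to a routing of the flow under its control, anticipating the equilibrium that the users will then reach. In game theoretic terms, the manager is a Stackelberg leader and the users are its followers.

For parallel M/M/1 links, they proved that the manager can enforce the global optimum against finitely many users once its demand reaches a threshold. Against a single user, the threshold is zero [KOR94, Theorems 4.1 and 4.3]. The present paper asks how far these results can be carried beyond parallel links. A small network shows that something must be given up.

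**Example:** A total demand of 6 is sent from $s$ to $t$. Links $(s,u)$ and $(v,t)$ are M/M/1 links of capacity 4. Each of $(s,v)$ and $(u,t)$ stands for six tandem M/M/1 links of capacity 6, and link $(u,v)$ has no delay. The unique optimum sends 3 units over each of the routes $s,u,t$ and $s,v,t$, since all three routes then have marginal system cost 8.

Suppose that this is the total flow, and that a single user owns $r$ units of it, $0<r<6$. The user's marginal cost on an outer route that carries $y$ of its flow is $3+5y/3$. This is at least $3+5r/6$ on one of the routes that it uses. Its marginal cost on $s,u,v,t$ is $2+r$, which is smaller. Thus the optimum cannot be enforced, however small the user is.

We therefore study the ratio between the best cost that the manager can induce and the optimal cost. Let $\alpha$ be the manager's share of the flow.

Most earlier work on this ratio concerns infinitely many infinitesimal users, called simple users in [KOR94]. For such users the ratio is at most $1/\alpha$ on parallel links [ROU04], and at most $1+1/\alpha$ on series-parallel networks [SWA07]. It is unbounded in general networks, even with one source and one destination [BON10]. Computing the best strategy against simple users is NP-hard [ROU04], and minimizing the delay of the users alone is APX-hard [BHA14].

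The work closest to ours is that of Harks [HAR11], who considered users with splittable demands of positive size. For a single user, he extended the parallel links result beyond M/M/1 delays. He also proved that in general networks the ratio is at most $1+\alpha$ if the manager routes a scaled copy of the optimum, a strategy known as SCALE. This bound deteriorates as the manager gains control, and SCALE takes no account of the user's reaction. One might therefore expect a better strategy to exist.

We show that, in the worst case, there is none. For $I$ identical users and smooth convex delays, the worst-case ratio is exactly $I+\alpha$. The lower bound holds against every strategy of the manager, on planar acyclic networks with one source and one destination. For one user the ratio tends to 2 as that user's share of the traffic vanishes. We also show that $I+\alpha$ is the threshold below which approximating the manager's best cost is NP-hard. For the M/M/1 delays of [KOR94], we prove a smaller upper bound. We match its order of growth in $I$ and, for one user, its leading term in $\alpha$.

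The paper is arranged as follows. Section 2 describes the model. Section 3 treats convex delays: after stating the problem and the results, we derive the upper bound, the matching lower bound, the hardness result and the characterization of topologies. Section 4 treats M/M/1 delays, and Section 5 concludes. The longer proofs are in the Appendix.

## 2. The Model

A network is a finite directed graph with link set $\mathcal L$, source $s$ and destination $t$. Parallel links are allowed. A *flow of value* $r$ is a nonnegative combination of $s$–$t$ paths with total weight $r$, and we identify it with its vector of link flows.

Link $l$ has a capacity $c_l\in(0,\infty]$ and a delay function $T_l:[0,c_l)\to[0,\infty)$. We assume that $T_l$ is nondecreasing, convex and continuously differentiable, and that it tends to infinity at $c_l$ if $c_l$ is finite. We call such functions *convex delays*. The cost of a total flow $\mathbf f$ is

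$$J(\mathbf f)=\sum_{l\in\mathcal L}f_lT_l(f_l),$$

and it is infinite if $f_l\ge c_l$ for some link.

Units are chosen so that the total demand is 1. We assume that some flow of value 1 has finite cost. We write $\mathbf f^*$ for a global optimum and $J^*$ for its cost.

The manager routes a flow $\mathbf x$ of value $\alpha\in(0,1)$, called its *strategy*. Put $\beta=1-\alpha$. Each user $i\in\{1,\ldots,I\}$ routes a flow $\mathbf f^i$ of value $\beta/I$. We write $\mathbf y=\sum_i\mathbf f^i$ and $\mathbf f=\mathbf x+\mathbf y$. User $i$ seeks to minimize $\sum_l f^i_lT_l(f_l)$. An *equilibrium induced by* $\mathbf x$ is a Nash equilibrium of the users at which all delays are finite.

### 2.1 Special Cases

**Definition 2.1** *An M/M/1 network is one in which $T_l(f)=1/(c_l-f)$ for every link.*

A path of $w$ tandem M/M/1 links of capacity $c$ behaves as one link with delay $w/(c-f)$. Multiplying all delays by a common factor changes neither the equilibria nor any ratio of costs. Hence we may use delays $w_l/(c_l-f)$ in M/M/1 examples, provided that the $w_l$ are integer multiples of one positive number.

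**Definition 2.2** *A network is series-parallel if it is a single link from $s$ to $t$, or is obtained by connecting two series-parallel networks in series or in parallel.*

## 3. Architecting the Flow Configuration under Convex Delays

### 3.1 Problem Formulation

Lemma 3.2 below shows that all equilibria induced by $\mathbf x$ have the same total cost. Denote this cost by $V(\mathbf x)$, with $V(\mathbf x)=\infty$ if $\mathbf x$ cannot be completed to a flow of value 1 and finite cost. The manager's best cost is

$$J^0=\inf_{\mathbf x}V(\mathbf x).$$

The manager *enforces the optimum* if $V(\mathbf x)=J^*$ for some $\mathbf x$.

**Definition 3.1** *The worst-case ratio $\rho(I,\alpha)$ is the supremum of $J^0/J^*$ over all networks with convex delays and $J^*>0$. The supremum over M/M/1 networks is denoted by $\rho_M(I,\alpha)$.*

### 3.2 Outline of Results

The results of this section, all for the model of Section 2, are as follows.

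1. The strategy $\alpha\mathbf f^*$ costs at most $(I+\alpha)J^*$.
2. There are networks in which every strategy costs nearly that much. Hence $\rho(I,\alpha)=I+\alpha$.
3. Approximating $J^0$ within any factor below $I+\alpha$ is NP-hard.
4. Against a single user, the optimum can always be enforced in a series-parallel network. This fails in every other acyclic topology whose links all lie on $s$–$t$ paths.

### 3.3 Structure of the Induced Equilibria

Let each link have a nonnegative, continuous, nondecreasing length function $p_l$. A flow $\mathbf g$ is a *Wardrop flow* for these functions if it uses only shortest paths under the lengths $p_l(g_l)$. The Wardrop flows of a given value are the minimizers of $\sum_l\int_0^{g_l}p_l$.

If $\mathbf g$ is a Wardrop flow of value $r$ with shortest path length $\lambda$, then $\sum_lp_l(g_l)g_l=\lambda r$. Also, $\sum_lp_l(g_l)\hat g_l\ge\lambda\hat r$ for every flow $\hat{\mathbf g}$ of value $\hat r$. Any two Wardrop flows therefore satisfy

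$$0\le\sum_l\big(p_l(g_l)-p_l(\hat g_l)\big)(g_l-\hat g_l)\le(\lambda-\hat\lambda)(r-\hat r).\tag{3.1}$$

If $r=\hat r$, every summand vanishes, so the two flows give the same link lengths. Thus $\lambda$ is a function of $r$, and by (3.1) it is nondecreasing.

The reduction of identical users to a Wardrop flow is standard [ORD93, COM09]. We include it because our delays need not be strictly increasing. Given $\mathbf x$, define the *marginal cost*

$$m_l(y_l)=T_l(x_l+y_l)+\frac{y_l}{I}\,T_l'(x_l+y_l).\tag{3.2}$$

**Lemma 3.2** *Suppose that $\mathbf x$ can be completed to a flow of value 1 and finite cost. The aggregate user flows of the equilibria induced by $\mathbf x$ are exactly the Wardrop flows of value $\beta$ for the functions $m_l$. Such flows exist, and all give the same total cost.*

**Proof:** A user's cost is convex in its own flow. Hence a profile is an equilibrium if and only if each user $i$ uses only shortest paths under the lengths $T_l+f_l^iT_l'$. At an equilibrium, this gives

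$$\sum_l(T_l+f^i_lT_l')(f^i_l-f^j_l)\le0\quad\text{for all } i,j.$$

Adding the same inequality with $i$ and $j$ exchanged yields $\sum_lT_l'(f_l^i-f_l^j)^2\le0$. Thus $f_l^iT_l'=y_lT_l'/I$ for all $i$ and $l$, and $\mathbf y$ is a Wardrop flow for the $m_l$. Conversely, dividing such a flow equally among the users gives an equilibrium.

We have $\int_0^{y_l}m_l\ge y_lT_l(x_l+y_l)/I$, which diverges as a link approaches saturation. Hence $\sum_l\int_0^{y_l}m_l$ attains its minimum, and a Wardrop flow exists.

Let $\mathbf y$ and $\hat{\mathbf y}$ be two such flows. By (3.1), $m_l(y_l)=m_l(\hat y_l)$. Both terms in (3.2) are nondecreasing, so the delays agree as well. Where $y_l\ne\hat y_l$, the delay is constant between the two loads, so $m_l=T_l$ at both. The total costs therefore differ by $\sum_lT_l(y_l-\hat y_l)=\sum_lm_l(y_l-\hat y_l)=0$, where $T_l$ and $m_l$ denote the common values. □

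From now on, $m_l$ without an argument is the marginal cost at the equilibrium under consideration.

### 3.4 Efficiency of Scaling the Optimum

Let $\mathbf x=\alpha\mathbf f^*$, and write an induced user flow as $\mathbf y=\beta\mathbf b$. Then

$$f_l=\alpha f_l^*+\beta b_l,\qquad f_l-f_l^*=\beta(b_l-f_l^*).$$

Abbreviate $T_l=T_l(f_l)$, $T_l'=T_l'(f_l)$ and $T_l^*=T_l(f_l^*)$. Lemma 3.2 gives $\sum_l(y_l-\beta f_l^*)\,m_l\le0$. After multiplication by $I/\beta$, this reads

$$\sum_lB_l\le0,\qquad B_l=I\,(b_l-f_l^*)\,T_l+b_l\,(f_l-f_l^*)\,T_l'.\tag{3.3}$$

The case $I=1$ of the next bound is due to Harks [HAR11].

**Proposition 3.3** *For convex delays, $V(\alpha\mathbf f^*)\le(I+\alpha)J^*$.*

**Proof:** Put $K=I+\alpha$. Convexity gives $(f_l-f_l^*)T_l'\ge T_l-T_l^*$. Substituting this in $B_l$ and collecting terms,

$$Kf_l^*T_l^*-f_lT_l+B_l\ \ge\ K(b_l-f_l^*)(T_l-T_l^*)+(K-1)\,b_lT_l^*.$$

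The right side is nonnegative, because $b_l-f_l^*$ has the sign of $f_l-f_l^*$. Sum over the links and apply (3.3). □

### 3.5 The Ladder Network

We now construct a network in which the optimum requires every unit of flow to cross one expensive link, while the users avoid these links whatever the manager does. Like the networks of [ROU06, BON10], it extends the four-node Braess network, which is the case $n=2$.

The *ladder with $n$ stages* has nodes $u_0=s,u_1,\ldots,u_{n-1}$ and $v_1,\ldots,v_n=t$. Stage $k$, for $1\le k\le n$, consists of:

- the *upper link* $(u_{k-1},u_k)$, present if $k<n$, with width $\theta_l=(n-k)/(n-1)$;
- the *lower link* $(v_{k-1},v_k)$, present if $k>1$, with width $\theta_l=(k-1)/(n-1)$;
- the *bypass* $(u_{k-1},v_k)$.

In addition, there is a *rung* $(u_k,v_k)$ for each $1\le k<n$. The network is planar and acyclic.

```
s = u0 ──→ u1 ──→ u2 ──→ u3
       ↘   ↓  ↘   ↓  ↘   ↓  ↘
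           v1 ──→ v2 ──→ v3 ──→ v4 = t
```

Figure 1: The ladder with four stages. The diagonal links are the bypasses.

Upper and lower links are called *track links*. The widths of the track links of a stage sum to 1. The *load* of a track link is $z_l=f_l/\theta_l$.

Every $s$–$t$ path contains exactly one link of each stage and at most one bypass. Thus, if $d_k$ is the total flow on bypass $k$, the track links of stage $k$ together carry $1-d_k$.

The *reference flow* $\mathbf g$ sends $1/n$ along each of the $n$ paths that contain a bypass. It uses no rung, and it gives every track link the load $1-1/n$.

We speak of an $(A,\varepsilon)$-*ladder* if, for flows in $[0,1]$, every bypass has delay in $[A,A+\varepsilon]$ and every rung satisfies $T_l+T_l'\le\varepsilon$.

**Lemma 3.4** *In an $(A,\varepsilon)$-ladder, suppose that the users send flow over bypass $k$ at an induced equilibrium. Then $m_l\ge A-\varepsilon$ for every track link $l$ of stage $k$.*

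**Proof:** The bypass lies on a shortest path and has marginal cost at least $A$. Its endpoints are also joined by the upper link followed by a rung, and by a rung followed by the lower link, whenever these track links exist. A rung has marginal cost at most $\varepsilon$. □

To attract the users to a bypass, the manager must therefore make all track links of its stage expensive at once. We choose the delays so that this is impossible. For $\eta>0$, define the convex, continuously differentiable function

$$\varphi_\eta(z)=\begin{cases}0,&z\le0,\\ z^2/(2\eta),&0\le z\le\eta,\\ z-\eta/2,&z\ge\eta.\end{cases}$$

For $n\ge6$, put

$$\delta=\frac1{n^2},\qquad z_0=1-\frac1n-2\delta,\qquad A=\frac\beta I+\frac3n,\tag{3.4}$$

and take $n$ large enough that $A<1$. In the *convex ladder*, rungs have delay 0, bypasses have constant delay $A$, and track link $l$ has delay $\varphi_\delta(f_l/\theta_l-z_0)$.

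The next lemma allows a margin of $2\delta$, which is needed only in Subsection 3.6.

**Lemma 3.5** *Suppose that the track links of a stage of the convex ladder together carry $F\le1+2\delta$, of which at most $\beta+2\delta$ belongs to the users. Then:*

1. *One of these links has $m_l\le\beta/I+2/n$.*
2. *Their total cost is at least $F-1+1/n-2/n^2$.*

**Proof:** If one of the links has $z_l\le z_0$, its marginal cost is zero. Otherwise each has delay at most $z_l-z_0$. Since $\varphi_\delta'\le1$, we then have

$$\sum_l\theta_lm_l\le F-z_0+\frac1I\sum_ly_l\le\frac\beta I+\frac1n+6\delta\le\frac\beta I+\frac2n .$$

The widths sum to 1, so the first claim follows.

For the second, note that $z\varphi_\delta(z-z_0)\ge z_0\varphi_\delta(z-z_0)$ and $\varphi_\delta(z-z_0)\ge z-1+1/n$. The cost is therefore at least $z_0\max\{0,F-1+1/n\}$. Replacing the factor $z_0$ by 1 changes this quantity by at most $(1/n+2\delta)^2\le2/n^2$. □

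**Theorem 3.6** *For $I\ge1$ identical users, convex delays and every $\alpha\in(0,1)$,*

$$\rho(I,\alpha)=I+\alpha .$$

*The supremum is approached on planar acyclic networks.*

**Proof:** The upper bound is Proposition 3.3. For the lower bound, consider the convex ladder. Under the reference flow, every track link has delay at most $2\delta$. Hence

$$J^*\le A+2/n.$$

Fix any strategy of the manager and any induced equilibrium. By Lemma 3.5, every stage has a track link with $m_l<A$. By Lemma 3.4, the users send nothing over the bypasses. Since a path contains at most one bypass, $\sum_kd_k\le\alpha$. The second part of Lemma 3.5 now gives

$$J(\mathbf f)\ge\sum_{k=1}^n\Big(\frac1n-d_k-\frac2{n^2}+Ad_k\Big)\ge1-\frac2n-(1-A)\alpha=\beta+\alpha A-\frac2n .$$

As $n\to\infty$ we have $A\to\beta/I$, and so

$$\frac{J^0}{J^*}\ge\frac{\beta+\alpha A-2/n}{A+2/n}\longrightarrow I+\alpha .\qquad\square$$

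For one user, the construction has a simple reading. By avoiding the bypasses, the user saves a delay of about $A$ per unit of flow and adds about the same average delay on the tracks. The manager's flow suffers this added delay too, and it still pays for the bypasses. The loss is therefore proportional to $\alpha$.

### 3.6 Complexity of the Manager's Problem

Theorem 3.6 leaves open whether one can efficiently recognize the networks in which the manager does much better than $(I+\alpha)J^*$. The next theorem rules this out, unless P = NP. It parallels the results of [ROU06] on link removal, where the simplest algorithm also has the best possible guarantee.

**Theorem 3.7** *Fix $I\ge1$, a rational $\alpha\in(0,1)$ and a sufficiently small $\varepsilon>0$. For acyclic networks with convex, piecewise quadratic delays given by rational data, it is NP-hard to distinguish between*

$$J^0\le(1+\varepsilon)\frac\beta I\qquad\text{and}\qquad J^0\ge(I+\alpha-\varepsilon)\frac\beta I .$$

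*Hence approximating $J^0$ within any factor smaller than $I+\alpha$ is NP-hard.*

**Proof:** Appendix A. □

On the other hand, $J^*$ is the value of a convex program, and $J^*\le J^0\le(I+\alpha)J^*$ by Proposition 3.3.

### 3.7 Series-Parallel Topologies

We now identify the acyclic topologies to which the single-user theorem of [KOR94, HAR11] extends without loss. Wardrop flows in series-parallel networks are known to be monotone in the demand; see, e.g., [COM19]. We need this fact in the following form.

**Lemma 3.8** *Consider a series-parallel network with nonnegative, continuous, nondecreasing length functions on $[0,\infty)$. If $\mathbf f$ is a Wardrop flow of value $R$ and $0\le r\le R$, then there is a Wardrop flow $\mathbf y\le\mathbf f$ of value $r$.*

**Proof:** Appendix B. □

**Theorem 3.9** *Let $I=1$ and $\alpha\in(0,1)$. Consider an acyclic topology in which every link lies on an $s$–$t$ path. The manager can enforce the optimum for every choice of convex delays if and only if the topology is series-parallel.*

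**Proof:** Suppose that the topology is series-parallel, and put $p_l(z)=T_l(f_l^*)+zT_l'(f_l^*)$. The optimality conditions say that $\mathbf f^*$ is a Wardrop flow for the $p_l$. Lemma 3.8 provides a Wardrop flow $\mathbf y\le\mathbf f^*$ of value $\beta$. The strategy $\mathbf x=\mathbf f^*-\mathbf y$ satisfies $m_l(y_l)=p_l(y_l)$ on every link. By Lemma 3.2 it induces $\mathbf y$, so $V(\mathbf x)=J^*$.

For the converse we use a classical fact [DUF65, VAL82]. An acyclic graph with one source and one sink that is not series-parallel contains a subdivision of the two-stage ladder. Join this subdivision to $s$ and $t$ by paths, which meet it only at its terminals because the graph is acyclic.

Put the delay $T(f)=f$ on one link of each subdivided track link, and the delay 1 on one link of each subdivided bypass. Give delay 0 to the other links of the chosen subgraph, and delay 10 to all links outside it.

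The optimum avoids the outside links, since some path inside the subgraph always has marginal system cost at most 3. If $f_1,f_2$ are the track flows, the cost is then $f_1^2+f_2^2+2-f_1-f_2$. So the unique optimum has $f_1=f_2=1/2$ and leaves the rung empty.

If this is the total flow, the user sends at least $\beta/2$ over one of the two outer routes. Its marginal cost there is at least $3/2+\beta/2$. On the route through the rung it is $1+\beta$, which is smaller. Hence the optimum cannot be enforced. □

## 4. Architecting the Flow Configuration under M/M/1 Delays

The slope of an M/M/1 delay is unbounded, so a congested track link eventually repels the users. This reduces the worst-case loss, but does not remove it. Define

$$\gamma=\alpha+\sqrt{I-\alpha(1-\alpha)},$$

and note that $1\le\gamma<1+\sqrt I$.

**Proposition 4.1** *In every M/M/1 network, $V(\alpha\mathbf f^*)\le\dfrac{\gamma^2}{2\gamma-1}\,J^*$.*

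**Proof:** Put $\nu=1/(2\gamma-1)$ and $K=\nu\gamma^2$. The definition of $\gamma$ gives $K=\alpha+I\nu$, and we also have $1+\nu=2\gamma\nu$.

Use the notation of Subsection 3.4, and let $\xi=T_l/T_l^*$. For an M/M/1 link, $(f_l-f_l^*)T_l'=\xi(\xi-1)T_l^*$. Therefore

$$\begin{aligned}\frac{Kf_l^*T_l^*-f_lT_l+\nu B_l}{T_l^*}&=b_l\,\xi\,\big[K-1+\nu(\xi-1)\big]-Kf_l^*(\xi-1)\\&=K(b_l-f_l^*)(\xi-1)+\nu b_l(\xi-\gamma)^2\ \ge\ 0.\end{aligned}$$

Multiply by $T_l^*$, sum over the links and apply (3.3). □

As $\alpha\to0$, this bound tends to $I/(2\sqrt I-1)$. That quantity, and the order $\sqrt I$, already appear in the study of parallel links without a manager [AYE11]. The ladder shows that a manager with a fixed share of the flow cannot change this order.

**Proposition 4.2** *The following lower bounds hold.*

1. *For all $I$ and $\alpha$,* $\ \rho_M(I,\alpha)\ge\dfrac{\beta\sqrt I}{2\sqrt2\,(1+\alpha)}$.

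2. *For all $\alpha$,* $\ \rho_M(1,\alpha)\ge1+\dfrac{\alpha^2\beta\,(\alpha+2\beta^2)}{(2-\alpha\beta)\big((2-\alpha)^2+2\alpha\beta\big)}$.

3. $\liminf_{\alpha\to1}\rho_M(1,\alpha)\ge11/10$.

**Proof:** Appendix C. □

**Theorem 4.3** *For $I$ identical users in M/M/1 networks and every $\alpha\in(0,1)$,*

$$\frac{(1-\alpha)\sqrt I}{6}\le\rho_M(I,\alpha)\le1+\frac{\sqrt I}{2}.$$

*For a single user, $1<\rho_M(1,\alpha)<4/3$, and*

$$\rho_M(1,\alpha)=1+\frac{\alpha^2}{4}+O(\alpha^3)\quad\text{as }\alpha\to0 .$$

**Proof:** For $\gamma\ge1$, the function $\gamma^2/(2\gamma-1)$ is increasing and at most $(\gamma+1)/2$. Proposition 4.1 thus gives the upper bounds $1+\sqrt I/2$ and $4/3$. The lower bounds follow from parts 1 and 2 of Proposition 4.2, since $4\sqrt2<6$.

For $I=1$ we have $\gamma=1+\alpha/2+O(\alpha^2)$, and hence

$$\frac{\gamma^2}{2\gamma-1}=1+\frac{(\gamma-1)^2}{2\gamma-1}=1+\frac{\alpha^2}4+O(\alpha^3).$$

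The bound in part 2 of Proposition 4.2 has the same expansion. □

## 5. Conclusions

Whether partial control can replace full control depends on the topology. Against one user it can do so in every series-parallel network. In general networks with convex delays and $I$ identical users, the best possible guarantee is $I+\alpha$. Scaling the optimum attains this guarantee, so the manager's ability to predict the users is of no help in the worst case. The guarantee becomes worse as the manager's share grows, because the users disregard the delay that they cause to its flow.

Two questions remain open. For M/M/1 delays, we have found the order of the ratio in $I$ for fixed $\alpha$, and its leading term for one user and small $\alpha$, but not its exact value. For users with arbitrary demands, our lower bounds on the worst case still apply, but the upper bounds have been proved only for equal demands.

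## APPENDIX

## A. Proof of Theorem 3.7

We reduce from 3-SAT, with three distinct variables in each clause. The rungs of the convex ladder are replaced by gadgets. If the formula is satisfiable, a very thin flow of the manager closes all of them. Otherwise, almost all rung positions remain open.

Let $n$ be a perfect square, and keep the parameters (3.4). Take $n$ large enough that $n\ge6$, $A<1$ and $\delta<\alpha$. Put $\kappa=4/n$.

**The gadget.** A *spacer* is a link of constant delay $\kappa$. A *gate* is a link with delay

$$(6\kappa/\delta)\,\varphi_{\delta/3}(f-2\delta/3).$$

A gate has zero marginal cost when $f\le2\delta/3$, and delay $\kappa$ when $f=\delta$.

For a formula with $p$ variables, take nodes $a_0,\ldots,a_p$. Each of the two literals of variable $j$ has its own *lane* from $a_{j-1}$ to $a_j$. The lane is a path that alternates between spacers and gates, begins and ends with a spacer, and has one gate for each clause containing the literal.

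The gadget is attached to two outside nodes $u$ and $v$. For each clause, add four links of zero delay, forming a *clause route* from $u$ to $v$ through the three gates of that clause in increasing order of their variables.

Let $S$ be the number of links in the gadget. The gadget is acyclic and has two properties.

- (G1) No path contains gates of both literals of one variable.
- (G2) A path that enters from $u$ either follows one clause route to $v$ or uses a spacer.

**The network.** In the convex ladder, replace rung $k$ by a *group* of $n^{3/2}$ copies of the gadget, each attached to $u_k$ and $v_k$. List all copies, beginning with group $n-1$ and ending with group 1. Add the following links:

- a link from $a_p$ of each copy to $a_0$ of the next, with delay $Q(f)=12\delta^{-2}\varphi_{\delta/6}(f-\delta)$;
- an *entry link* from $s$ to $a_0$ of the first copy, with delay $n+Q(f)$;
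- an *exit link* from $a_p$ of the last copy to $t$, with delay $n$.

Note that $Q(\delta)=0$ and $Q(7\delta/6)=1/\delta$. The network is acyclic, and its size is polynomial in $n$ and $S$.

Consider an $s$–$t$ path that uses no bypass and neither the entry nor the exit link. It leaves the upper track at some $u_i$ and joins the lower track at some $v_j$ with $j\le i$. Hence it contains a track link of every stage. It contains both track links of stage $k$ only if it uses the link from group $k$ to group $k-1$. All other paths contain at most one track link of each stage.

**Satisfiable formulas.** Fix a satisfying assignment. The manager sends $\delta$ over the entry link, through the lanes of the true literals in all copies, and over the exit link. It routes the rest of its demand as $(\alpha-\delta)\mathbf g$. We claim that this strategy induces $\mathbf y=\beta\mathbf g$.

Under these flows, every track link has load $(1-\delta)(1-1/n)\in[z_0+\delta,z_0+2\delta]$. At this load the delay is at most $2\delta$, and $\varphi_\delta$ has slope 1. All track links therefore have the same marginal cost $\mu$, with

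$$\beta/I-1/n\le\mu\le A.$$

In particular, $A\le\mu+\kappa$.

The paths used by $\mathbf y$ are those containing a bypass, and each has length $(n-1)\mu+A<n$. A path containing the entry or exit link has length at least $n$. Any other path contains at least $n$ track links. By (G2), it also contains a spacer or a gate of a true literal. Its length is thus at least $n\mu+\kappa\ge(n-1)\mu+A$. The claim follows from Lemma 3.2.

The bypasses cost at most $A$ in total, and the track links at most $2/n$. The entry and exit links cost $2n\delta=2/n$. There are fewer than $n^{5/2}$ copies, each costing at most $\delta\kappa S$. Hence

$$J^0\le\frac\beta I+\frac7n+\frac{4S}{\sqrt n}.\tag{A.1}$$

**Unsatisfiable formulas.** Fix any strategy and any induced equilibrium. We show that

$$J(\mathbf f)\ge(I+\alpha)\frac\beta I-\frac{14}{\sqrt n}.\tag{A.2}$$

The right side is less than 1, so we may assume $J(\mathbf f)\le1$. By the choice of $Q$, each link entering a node $a_0$ then carries at most $7\delta/6$.

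Call a copy *crowded* if more than $\delta/6$ enters it from the upper track. A path leaves the upper track only once, so at most $6/\delta=6n^2$ copies are crowded. Hence at most $6\sqrt n$ groups consist entirely of crowded copies. Call the other groups *open*.

At most $4\delta/3$ enters a copy that is not crowded. By (G1), the literals that own a gate with flow above $2\delta/3$ in this copy include no complementary pair. Extend them to a truth assignment. Some clause is false under this assignment, so its three gates each carry at most $2\delta/3$. Its clause route has zero marginal cost. Thus every open group $k$ contains a path from $u_k$ to $v_k$ of zero marginal cost.

Let $\mathcal K$ be the set of stages $k$ for which the groups $k-1$ and $k$, where they exist, are open. Then $|\mathcal K|\ge n-12\sqrt n$. Let $E$ be the flow on paths that use the entry or exit link, and let $F_k$ be the total track flow of stage $k$. The description of the paths given above shows that

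$$1-d_k-E\le F_k\le1+7\delta/6,$$

and that at most $\beta+7\delta/6$ of $F_k$ belongs to the users. So Lemma 3.5 applies to every stage.

For $k\in\mathcal K$, the argument of Lemma 3.4 applies with the free clause routes in place of the rungs. Hence the users avoid bypass $k$, and $\sum_{k\in\mathcal K}d_k\le\alpha$. It follows that

$$\begin{aligned}J(\mathbf f)&\ge nE+\sum_{k\in\mathcal K}\Big(\frac1n-d_k-E-\frac2{n^2}+Ad_k\Big)\\&\ge1-\frac{12}{\sqrt n}-\frac2n-(1-A)\alpha .\end{aligned}$$

Since $A\ge\beta/I$, this proves (A.2).

Finally, take $n=(CS)^2$, where the integer $C$ is sufficiently large in terms of $I$, $\alpha$ and $\varepsilon$. Then (A.1) and (A.2) give the stated gap, and the reduction runs in polynomial time. □

## B. Proof of Lemma 3.8

We use induction on the construction of the network. The claim is clear for one link. For a series connection, apply the induction hypothesis to each part.

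For a parallel connection, let $\lambda_1$ and $\lambda_2$ be the shortest path lengths of the Wardrop flows in the two parts. By (3.1), they are nondecreasing functions of the flow value. Call $(r_1,r_2)$ *balanced* if $\lambda_j(r_j)\le\lambda_{3-j}(r_{3-j})$ whenever $r_j>0$. A flow is a Wardrop flow exactly when its two parts are Wardrop flows with balanced values.

Let $(R_1,R_2)$ be the values of the two parts of $\mathbf f$. It suffices to find a balanced pair with sum $r$ that lies below $(R_1,R_2)$, since the induction hypothesis then applies to each part.

Take any balanced pair $(r_1,r_2)$ with sum $r$. If it does not lie below $(R_1,R_2)$, we may assume $r_1>R_1$. Then $r_2<r-R_1\le R_2$, so both $r_1$ and $R_2$ are positive, and

$$\lambda_1(R_1)\le\lambda_1(r_1)\le\lambda_2(r_2)\le\lambda_2(r-R_1)\le\lambda_2(R_2)\le\lambda_1(R_1).$$

Equality holds throughout. Hence $(R_1,r-R_1)$ is a balanced pair of the required kind. □

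## C. Proof of Proposition 4.2

In each construction below, the track delays have the form $w_l/(c_l-f)$, with all $w_l$ integer multiples of some $w_0>0$. Any such choice can be completed to an M/M/1 $(A,\varepsilon)$-ladder, for arbitrary $A,\varepsilon>0$. Give each rung the delay $w_0/(c-f)$ with $c$ large. Give each bypass the delay $w/(w/A-f)$, where $w$ is a large integer multiple of $w_0$.

Throughout, we fix an arbitrary strategy of finite cost and an induced equilibrium. All error terms are uniform in this choice.

For parts 1 and 2, fix $h>0$ and give track link $l$ the delay

$$T_l=\frac{h}{n\sigma_l},\qquad\sigma_l=h-1+n(1-z_l).$$

This has the required form, with $w_l=h\theta_l/n^2$ and $w_0=h/(n^2(n-1))$. Under the reference flow every track delay equals $1/n$, so

$$J^*\le1+A+\varepsilon.\tag{C.1}$$

At the equilibrium all $\sigma_l$ are positive. Summing over the track links of stage $k$, we get

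$$\bar\sigma_k:=\sum_l\theta_l\sigma_l=h-1+nd_k>0 .$$

The marginal costs are $m_l=h/(n\sigma_l)+hy_l/(I\theta_l\sigma_l^2)$. Hence $\sum_l\theta_l\sigma_l^2m_l\le h\bar\sigma_k/n+h\beta/I$. Since $\sum_l\theta_l\sigma_l^2\ge\bar\sigma_k^2$, Lemma 3.4 shows that the users can use bypass $k$ only if

$$\frac{h}{n\bar\sigma_k}+\frac{h\beta}{I\bar\sigma_k^2}\ge A-\varepsilon.\tag{C.2}$$

The cost of a track link, divided by its width, is a convex function of its load. By Jensen's inequality, the track links of stage $k$ cost at least

$$(1-d_k)\,\frac{h}{n\bar\sigma_k},\tag{C.3}$$

and this expression is convex in $d_k$.

**Part 1.** Take $h=\beta/2$, $A=1$ and $\varepsilon=1/n$. Positivity of $\bar\sigma_k$ gives $d_k>(1+\alpha)/(2n)$ for every $k$. The manager alone can supply this much to at most $2\alpha n/(1+\alpha)$ bypasses. The users therefore use at least $\beta n/(1+\alpha)$ of them.

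At each such stage, (C.2) says that $\xi=h/\bar\sigma_k$ satisfies

$$\xi/n+2\xi^2/I\ge1-1/n.$$

Thus $\xi\ge\sqrt{I/2}-o(1)$ as $n\to\infty$. In particular $\bar\sigma_k$ is bounded, so $d_k=O(1/n)$. Summing (C.3) over these stages gives

$$J(\mathbf f)\ge\frac{\beta}{1+\alpha}\sqrt{I/2}-o(1).$$

By (C.1), $J^*\le2+o(1)$, and the bound follows.

**Part 2.** Let $I=1$ and $h=2/\alpha$. Put

$$A_0=\frac{h\beta}{(h-1)^2}=\frac{2\alpha\beta}{(2-\alpha)^2},\qquad A=A_0+\frac3n,\qquad\varepsilon=\frac1n .$$

We have $\bar\sigma_k\ge h-1$ and $h/(h-1)<2$, so (C.2) fails at every stage. Hence $D=\sum_kd_k\le\alpha$. Applying Jensen's inequality to (C.3) across the stages,

$$J(\mathbf f)\ge\Big(1-\frac Dn\Big)\frac{h}{h-1+D}+AD\ge\frac{h}{h-1+D}+A_0D-\frac2n .$$

The last expression is convex in $D$. Its derivative at $D=\alpha$ is nonpositive, because $\beta(2-\alpha\beta)^2\le4\beta\le(2-\alpha)^2$. So its minimum over $[0,\alpha]$ is at $D=\alpha$. Letting $n\to\infty$ and using (C.1),

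$$\rho_M(1,\alpha)\ge\frac{h/(h-\beta)+\alpha A_0}{1+A_0}=1+\frac{\alpha^2\beta(\alpha+2\beta^2)}{(2-\alpha\beta)\big((2-\alpha)^2+2\alpha\beta\big)} .$$

**Part 3.** Let $I=1$ and $\beta<1/2$. Use the two-stage ladder with $A=6+\beta$ and $\varepsilon=\beta$. Give its two track links, numbered 1 and 2, the delay $\beta/(c-f)$, where $c=1/2+\beta$. The reference flow shows that $J^*\le7+2\beta$.

Put $\sigma_j=(c-f_j)/\beta$ and $q_j=(c-x_j)/\beta$. Track link $j$ has delay $1/\sigma_j$ and marginal cost $q_j/\sigma_j^2$. Every path contains a track link, so $x_1+x_2\ge\alpha$, that is, $q_1+q_2\le3$.

If the user uses bypass $j$, Lemma 3.4 gives $\sigma_j\le\sqrt{q_j/6}$. Otherwise $y_j=\beta$, and so $\sigma_j=q_j-1$. In either case,

$$\sigma_j\le\max\{\sqrt{q_j/6},\ q_j-1\}.$$

This bound is nondecreasing in $q_j$, and its two branches meet at $q_j=3/2$. Without loss of generality $q=q_1\le3/2$. Since $q_2\le3-q$, we get $\sigma_1\le\sqrt{q/6}$ and $\sigma_2\le2-q$.

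Let $a=\sqrt6/2>1.21$. The tangent to $\sqrt{6/q}$ at $q=1$ gives $\sqrt{6/q}\ge a(3-q)$. Hence

$$\frac1{\sigma_1}+\frac1{\sigma_2}\ge a+a(2-q)+\frac1{2-q}\ge a+2\sqrt a>3.4 .$$

Since $f_1+f_2\ge1$ and $f_j<c$, each track link carries more than $1/2-\beta$. The two bypasses together carry $2-f_1-f_2>1-2\beta$. Therefore

$$\frac{J^0}{J^*}\ge\frac{3.4\,(1/2-\beta)+6\,(1-2\beta)}{7+2\beta},$$

which tends to $11/10$ as $\beta\to0$. □

## References

[AYE11] U. Ayesta, O. Brun, and B. J. Prabhu, "Price of Anarchy in Non-Cooperative Load Balancing Games," *Performance Evaluation*, vol. 68, pp. 1312–1332, 2011.

[BHA14] U. Bhaskar, K. Ligett, L. J. Schulman, and C. Swamy, "Achieving Target Equilibria in Network Routing Games without Knowing the Latency Functions," arXiv:1408.1429, 2014.

[BON10] V. Bonifaci, T. Harks, and G. Schäfer, "Stackelberg Routing in Arbitrary Networks," *Mathematics of Operations Research*, vol. 35, pp. 330–346, 2010.

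[COM09] R. Cominetti, J. R. Correa, and N. E. Stier-Moses, "The Impact of Oligopolistic Competition in Networks," *Operations Research*, vol. 57, pp. 1421–1437, 2009.

[COM19] R. Cominetti, V. Dose, and M. Scarsini, "The Price of Anarchy in Routing Games as a Function of the Demand," arXiv:1907.10101, 2019.

[DUF65] R. J. Duffin, "Topology of Series-Parallel Networks," *Journal of Mathematical Analysis and Applications*, vol. 10, pp. 303–318, 1965.

[HAR11] T. Harks, "Stackelberg Strategies and Collusion in Network Games with Splittable Flow," *Theory of Computing Systems*, vol. 48, pp. 781–802, 2011.

[KOR94] Y. A. Korilis, A. A. Lazar, and A. Orda, "Architecting Noncooperative Networks," Technical Report CU/CTR/TR 385-94-32, Center for Telecommunications Research, Columbia University, 1994.

[KOR97] Y. A. Korilis, A. A. Lazar, and A. Orda, "Achieving Network Optima Using Stackelberg Routing Strategies," *IEEE/ACM Transactions on Networking*, vol. 5, pp. 161–173, 1997.

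[ORD93] A. Orda, R. Rom, and N. Shimkin, "Competitive Routing in Multiuser Communication Networks," *IEEE/ACM Transactions on Networking*, vol. 1, pp. 510–521, 1993.

[ROU04] T. Roughgarden, "Stackelberg Scheduling Strategies," *SIAM Journal on Computing*, vol. 33, pp. 332–350, 2004.

[ROU06] T. Roughgarden, "On the Severity of Braess's Paradox: Designing Networks for Selfish Users Is Hard," *Journal of Computer and System Sciences*, vol. 72, pp. 922–953, 2006.

[SWA07] C. Swamy, "The Effectiveness of Stackelberg Strategies and Tolls for Network Congestion Games," in *Proceedings of the 18th ACM-SIAM Symposium on Discrete Algorithms*, 2007.

[VAL82] J. Valdes, R. E. Tarjan, and E. L. Lawler, "The Recognition of Series Parallel Digraphs," *SIAM Journal on Computing*, vol. 11, pp. 298–313, 1982.
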